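# Sharp iteration bounds for approximate Dantzig–Wolfe decomposition of strongly monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dantzig–Wolfe decomposition; Variational inequalities; Master problem approximation; Iteration complexity

## Abstract

Çelebi and Fuller showed that the convergence gap in Dantzig–Wolfe decomposition of a variational inequality tends to zero if the errors in the master mapping do. We determine the worst-case number of iterations. Suppose that the mapping is strongly monotone and Lipschitz, the subproblem's feasible set is compact, and the master problems are feasible with bounded multipliers. Suppose also that the linking constraints have a Lipschitz Jacobian, of rank $m\ge2$ at the solution. Then the absolute gap exceeds both $\varepsilon$ and a fixed multiple of the squared master error in at most $O(\varepsilon^{-(m-1)/4})$ iterations, whatever the number of variables. If further variables enter the model linearly, a similar bound holds with exponent $(m-1)/2$. Both exponents are attained. The subproblem mapping may be replaced at the same time by a strongly monotone Lipschitz approximation that is exact at the master solution. Under a standard contraction condition, which a quadratic master can always be chosen to meet, a single PIES-type step per master problem gives the same bounds with no hypothesis on the errors.

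## 1. Introduction

Large equilibrium models are often assembled from regional or sectoral submodels that interact through comparatively few linking constraints. Dantzig–Wolfe (DW) decomposition exploits this structure. A master problem combines the proposals received so far and prices the linking constraints. A subproblem, from which these constraints are removed, answers with a new proposal. When the model is a variational inequality (VI) with no objective function, the master problem is also a VI, and solving it can take most of the computing time.

Fuller and Chung [7] proved convergence of DW decomposition for VIs. Chung and Fuller [4] and Luna et al. [16] allowed the subproblem to be approximated. Later work covers Benders decomposition [17] and quasi-variational inequalities [12]. Çelebi and Fuller [3] approximated the master problem instead. Their main result, New Theorem 8, assumes continuous mappings and bounded iterates and multipliers. It shows that the convergence gap becomes nonnegative or tends to zero, provided that the error of the master mapping at the master solution tends to zero. To our knowledge, none of these papers bounds the number of iterations. Recent rates for Frank–Wolfe methods on VIs, such as [11], concern algorithms with neither a master problem nor linking prices.

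The computations in [3] go beyond its theory in two ways. They take only one or two inner steps per master problem and do not enforce the error condition. One experiment also approximates the master problem and the subproblem together, and its analysis is left open.

This paper treats the rate and both of these cases, without adding any stabilization to the algorithm. We keep the boundedness and feasibility assumptions of [3]. In addition, the mapping and the Jacobian of the linking constraints must be Lipschitz, and the mapping must be strongly monotone in all variables that do not enter linearly. Let $m\ge 2$ be the rank of that Jacobian at a solution. Put $\gamma=(m-1)/4$ if no linear variable occurs in the linking constraints, and $\gamma=(m-1)/2$ otherwise.

* Theorem 1 shows that at most $O(\varepsilon^{-\gamma})$ iterations have an absolute gap that exceeds $\varepsilon$ and is large compared with the master error. The constant does not depend on the number $n$ of variables, and both problems may be approximated. A direct compactness argument gives only $O(\varepsilon^{-n})$.
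* Theorem 2 removes the error condition when each master problem is replaced by one step of a contractive inner method.
* Theorem 3 shows that neither exponent can be lowered.

Several ideas come from earlier work. Our covering argument adapts the method of Dudley [6] and Bronshteyn and Ivanov [2] for approximating convex bodies; Kamenev [13] obtained exponents of this kind for adaptive polyhedral approximation. Independence of $n$ comes from a finite form of Grothendieck's double limit criterion [8], proved with Hilbert's inequality as in the study of triangular truncation [15]. The examples build on Nemirovski's example for Kelley's method [14], presented in [10, Chapter XV].

Section 2 recalls the inner methods. Section 3 gives the algorithm and the upper bounds, and Section 4 gives the examples. Two auxiliary lemmas are proved in Appendix A.

## 2. Background

For a closed convex set $K\subseteq R^n$ and a continuous mapping $G$, the problem is

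$$VI(G,K):\quad\text{find }x^*\in K\text{ such that }G(x^*)^T(x-x^*)\ge0\quad\forall x\in K. \tag{1}$$

A solution exists if $K$ is nonempty and compact. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. A mapping $P$ is $\mu$-strongly monotone if $(P(d)-P(d'))^T(d-d')\ge\mu|d-d'|^2$ for all $d,d'$.

The PIES algorithm [1] and related methods [5] replace a non-integrable mapping $P$ by a simpler mapping $\Phi(\cdot,\bar d)$, where $\bar d$ is the previous iterate. We call $\Phi$ *contractive* if there are $\nu>0$ and $0\le q<1$ such that each $\Phi(\cdot,\bar d)$ is continuous and $\nu$-strongly monotone, and

$$\Phi(d,d)=P(d),\qquad |\Phi(d,\bar d)-\Phi(d,\bar d')|\le q\nu|\bar d-\bar d'|. \tag{2}$$

Conditions of this type are used in [1,5]. They imply

$$(\Phi(d,\bar d)-\Phi(d',\bar d'))^T(d-d')\ \ge\ \frac\nu2\left(|d-d'|^2-q^2|\bar d-\bar d'|^2\right). \tag{3}$$

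Every $\mu$-strongly monotone, $L$-Lipschitz mapping $P$ has a contractive approximation that is the gradient of a convex quadratic. One may take

$$\Phi(d,\bar d)=P(\bar d)+\nu(d-\bar d),\qquad \nu=L^2/\mu,\qquad q=\sqrt{1-\mu^2/L^2}. \tag{4}$$

If $P$ is affine with Jacobian $J$, another choice is $P(\bar d)+S(d-\bar d)$, with $S$ the diagonal or the symmetric part of $J$. It is contractive in the variables $S^{1/2}d$ when $|S^{-1/2}(J-S)S^{-1/2}|<1$.

## 3. Decomposition algorithm and iteration bounds

### 3.1. Dantzig–Wolfe decomposition with two approximations

Let $K=\{x\in\overline K: h(x)\ge0\}$, where $h:R^n\to R^l$ describes the linking constraints. Let $X^k\subset\overline K$ be the finite set of columns at iteration $k$.

The master problem uses an approximation $\tilde G^k$ of $G$. It returns $x_M^k\in conv(X^k)$ and a multiplier $\omega^k\ge0$ with $h(x_M^k)\ge0$, $\omega^{kT}h(x_M^k)=0$ and

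$$(\tilde G^k(x_M^k)-\nabla h(x_M^k)^T\omega^k)^T(x-x_M^k)\ge0\quad\forall x\in conv(X^k). \tag{5}$$

These are the conditions of [3, New Theorem 3], written in the original variables. Any pair satisfying them may be returned.

The subproblem uses an approximation $\hat G^k$. It returns $x_S^{k+1}\in\overline K$ with

$$(\hat G^k(x_S^{k+1})-\nabla h(x_M^k)^T\omega^k)^T(x-x_S^{k+1})\ge0\quad\forall x\in\overline K. \tag{6}$$

The theory in [3] concerns $\hat G^k=G$. As there, the convergence gap is computed with the exact mapping:

$$CG^k=(G(x_M^k)-\nabla h(x_M^k)^T\omega^k)^T(x_S^{k+1}-x_M^k). \tag{7}$$

#### 3.1.1. Approximate DW algorithm

*Step 0:* Choose initial columns $X^1\subset\overline K$ and set $k=1$.

*Step 1:* Choose $\tilde G^k$ and solve the master problem (5).

*Step 2:* Choose $\hat G^k$, solve the subproblem (6), and compute $CG^k$.

*Step 3:* Stop if $|CG^k|$ is small enough. Otherwise set $X^{k+1}=X^k\cup\{x_S^{k+1}\}$, increase $k$, and return to Step 1.

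The results apply to both finite and infinite runs.

#### 3.1.2. Assumptions for the approximate DW algorithm

Write $x=(d,z)$, where either block may be absent. In a market model, $d$ contains the demands and $z$ the supply activities. There are constants $\mu>0$ and $L\ge1$ for which the following hold on $\overline K$.

1. $\overline K$ is compact and convex, with diameter at most $L$.
2. $G(x)=(P(d),c)$, where $c$ is constant and $P$ is $\mu$-strongly monotone and $L$-Lipschitz. Also $|G|\le L$.
3. $h(x)=h_0(d)+Bz$ has concave components, $|\nabla h|\le L$, and $\nabla h_0$ is $L$-Lipschitz.
4. Every master problem has a solution, and $|\omega^k|\le L$.
5. $\hat G^k(x)=(\hat P^k(d),c)$, where $\hat P^k$ is $\mu$-strongly monotone and $L$-Lipschitz, and $\hat G^k(x_M^k)=G(x_M^k)$.

Fix a solution $x^*=(d^*,z^*)$ of (1), and define

$$m=\max\{2,\operatorname{rank}\nabla h(x^*)\},\qquad
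\gamma=\begin{cases}(m-1)/4&\text{if }B=0\text{ or }z\text{ is absent},\\ (m-1)/2&\text{otherwise.}\end{cases}$$

The master error and its size are

$$E_k=(E_k^d,E_k^z)=\tilde G^k(x_M^k)-G(x_M^k),\qquad \delta_k=|E_k^d|^2+|E_k^z|.$$

If only $P$ is approximated, $\delta_k$ is the squared error.

### 3.2. Arbitrary approximations of the master problem

We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ for a constant $C$ depending only on $l,\mu,L$. In the proofs we abbreviate

$$x_k=x_M^k=(d_k,z_k),\qquad s_k=x_S^{k+1}=(\hat d_k,\hat z_k),\qquad \Gamma_k=-CG^k,\qquad G^*=G(x^*),$$

$$v_k=\nabla h(x_k)^T\omega^k,\qquad \bar v_k=\nabla h(x^*)^T\omega^k,$$

$$\Lambda_k=G^{*T}(x_k-x^*),\qquad V_k=v_k^T(x^*-x_k),\qquad \psi_k=\Lambda_k+|d_k-d^*|^2.$$

Since $x_k\in K$, we have $\Lambda_k\ge0$. Concavity and complementarity give $v_k^T(x-x_k)\ge\omega^{kT}h(x)\ge0$ for all $x\in K$. Hence $V_k\ge0$, and (5) yields

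$$\tilde G^k(x_k)^T(x_k-x_j)\le0\qquad(j\le k). \tag{8}$$

Assumption 3 gives

$$v_k-\bar v_k=\left((\nabla h_0(d_k)-\nabla h_0(d^*))^T\omega^k,\ 0\right). \tag{9}$$

The first lemma holds whatever the master errors are.

**Lemma 1.** Under Assumptions 1–5, $\Gamma_k\ge0$, and for all $j,k$:

(a) $\psi_k+V_k+|\hat d_k-d^*|^2\lesssim\Gamma_k\lesssim1$;

(b) $(\bar v_k-\bar v_j)^T(s_j-x^*)\lesssim\Gamma_j+\Gamma_k$.

**Proof.** The bound $\Gamma_k\le 2L^3$ follows from (7). Put $r_k=\hat G^k(s_k)-v_k$. Assumption 5 gives

$$\Gamma_k=(\hat P^k(d_k)-\hat P^k(\hat d_k))^T(d_k-\hat d_k)+r_k^T(x_k-s_k).$$

Both terms are nonnegative, the second by (6). Using (6) again,

$$\mu|d_k-\hat d_k|^2\le\Gamma_k,\qquad r_k^T(x_k-x)\le\Gamma_k\quad\forall x\in\overline K. \tag{10}$$

Since $|\hat P^k(\hat d_k)-P(d_k)|\le L|\hat d_k-d_k|$, we also have

$$\begin{aligned}r_k^T(x_k-x^*)&=\Lambda_k+V_k+(\hat P^k(\hat d_k)-P(d^*))^T(d_k-d^*)\\
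&\ge\Lambda_k+V_k+\frac\mu2|d_k-d^*|^2-\frac{L^2}{2\mu^2}\Gamma_k .\end{aligned} \tag{11}$$

Together with (10) at $x=x^*$, this proves (a).

Subtracting (11) from (10) at $x=s_j$ gives $r_k^T(x^*-s_j)\lesssim\Gamma_k$. By (6), $r_j^T(s_j-x^*)\le0$. Therefore

$$(r_j-r_k)^T(s_j-x^*)\lesssim\Gamma_k.$$

By (9) and (a), $r_k=G^*-\bar v_k+(u_k,0)$ with $|u_k|\lesssim\sqrt{\Gamma_k}$. Substituting this, and using $|\hat d_j-d^*|\lesssim\sqrt{\Gamma_j}$, proves (b). □

We shall use the following factorization twice. Let $\eta>0$. Consider a set of indices on which $\psi_j\lesssim\eta$, and vectors $g_j=G^*+(t_j,0)$ with $|t_j|\lesssim\sqrt\eta$. Then

$$g_j^T(x_j-x_k)=a_j^Tb_k\quad\text{with}\quad|a_j|,|b_k|\lesssim\sqrt\eta, \tag{12}$$

where

$$a_j=\left(\eta^{-1/2}g_j^T(x_j-x^*),\ -\eta^{1/2},\ -t_j\right),\qquad b_k=\left(\eta^{1/2},\ \eta^{-1/2}\Lambda_k,\ d_k-d^*\right).$$

The next lemma counts the iterations whose gaps have a given order of magnitude.

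**Lemma 2.** Under Assumptions 1–5 there is $\tau\in(0,1)$, depending only on $l,\mu,L$, such that for every $\eta>0$ the set

$$I_\eta=\{k:\ \eta<\Gamma_k\le2\eta,\ \ \delta_k\le\tau^2\eta\}$$

has $\lesssim\eta^{-\gamma}$ elements.

**Proof.** We fix $\tau$ at the end. Until then, the constants implied by $\lesssim$ do not depend on it. Let $I$ be a nonempty finite subset of $I_\eta$. By Lemma 1(a), $\eta\lesssim1$.

*Part 1: a partition of $I$.* By Lemma 1(b), there is a constant $C_1\ge1$ with $(\bar v_k-\bar v_j)^T(s_j-x^*)\le C_1\eta$ for $j,k\in I$. Let $\Pi$ be the orthogonal projection onto the range of $\nabla h(x^*)^T$, and identify this range with a subspace of $R^m$. Apply Lemma A.1 to

$$y_k=\frac{\bar v_k}{2L^2},\qquad f_k=\frac{2L^2}{C_1\eta}\,\Pi(s_k-x^*).$$

In general $|f_k|\lesssim\eta^{-1}$. If $B=0$ or $z$ is absent, then $|\Pi(s_k-x^*)|\le|\hat d_k-d^*|$, so $|f_k|\lesssim\eta^{-1/2}$. In either case we obtain $\lesssim\tau^{-m}\eta^{-\gamma}$ classes.

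Next, put

$$\sigma_k=(G(x_k)-v_k)^T(x_k-x^*)=\Lambda_k+V_k+(P(d_k)-P(d^*))^T(d_k-d^*).$$

Lemma 1(a) gives $|\sigma_k|\lesssim\eta$. Refine the classes by a grid of mesh $\tau$ for the bounded vectors $(\omega^k,\sigma_k/\eta)\in R^{l+1}$. There are now $\lesssim\tau^{-m-l-1}\eta^{-\gamma}$ classes, and within each class

$$|(\bar v_j-\bar v_k)^T(s_j-x^*)|\lesssim\tau\eta,\qquad|\sigma_j-\sigma_k|\le\tau\eta,\qquad|\omega^j-\omega^k|\lesssim\tau. \tag{13}$$

*Part 2: master solutions in one class are separated.* Let $j<k$ belong to one class. By definition,

$$\Gamma_j=\sigma_j-(G(x_j)-v_j)^T(s_j-x^*).$$

Since $s_j\in X^k$, inequality (5) gives

$$0\le(G(x_k)-v_k)^T(s_j-x^*)-\sigma_k+E_k^T(s_j-x_k).$$

By (9), $G(x_k)-v_k=G^*-\bar v_k+(w_k,0)$, where

$$w_k=P(d_k)-P(d^*)-(\nabla h_0(d_k)-\nabla h_0(d^*))^T\omega^k.$$

Adding the two relations yields

$$\Gamma_j\le(\sigma_j-\sigma_k)+(\bar v_j-\bar v_k)^T(s_j-x^*)+(w_k-w_j)^T(\hat d_j-d^*)+E_k^T(s_j-x_k).$$

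Here $|w_k-w_j|\lesssim|d_k-d_j|+\sqrt\eta\,|\omega^k-\omega^j|$. The last term is at most $\tau\sqrt\eta\,|\hat d_j-d_k|+L\tau^2\eta\lesssim\tau\eta$. Thus (13) and Lemma 1(a) give a constant $C_2$ with

$$\eta<C_2\left(\tau\eta+\sqrt\eta\,|d_j-d_k|\right). \tag{14}$$

*Part 3: a large class contains two close master solutions.* Put $M_{jk}=G(x_j)^T(x_j-x_k)$. By (12) and Lemma A.2, there is $N$, depending only on $\tau,l,\mu,L$, such that any $N$ elements of $I$ include $j<k$ with $M_{jk}-M_{kj}\le\tau^2\eta$. For this pair, (8) gives

$$M_{kj}\le E_k^T(x_j-x_k)\le\tau\sqrt\eta\,|d_j-d_k|+L\tau^2\eta.$$

Consequently

$$\mu|d_j-d_k|^2\le M_{jk}+M_{kj}\le(1+2L)\tau^2\eta+2\tau\sqrt\eta\,|d_j-d_k|.$$

Hence $|d_j-d_k|\le C_3\tau\sqrt\eta$, with $C_3$ independent of $\tau$.

Fix $\tau$ so that $C_2(1+C_3)\tau<1$. By (14), such a pair cannot lie in one class. Every class therefore has fewer than $N$ elements, and $|I|\lesssim\eta^{-\gamma}$. □

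**Theorem 1.** Under Assumptions 1–5 there is a constant $C$, depending only on $l,\mu,L$, such that for every choice of master approximations and every $\varepsilon>0$,

$$\#\left\{k:\ |CG^k|>\max\{\varepsilon,\ C\delta_k\}\right\}\ \le\ C\varepsilon^{-\gamma}.$$

**Proof.** Take $C\ge2/\tau^2$, with $\tau$ from Lemma 2. Every index being counted lies in $I_\eta$ for some $\eta=2^i\varepsilon$, $i\ge0$. Sum the bounds of Lemma 2 over $i$, and enlarge $C$ if necessary. □

**Remark 1.** Theorem 1 implies $\limsup|CG^k|\le C\limsup\delta_k$. Under our assumptions, this contains the conclusion of [3, New Theorem 8] and extends it to approximate subproblems. The algorithm in [3] asks for geometrically decreasing errors. The weaker condition $\delta_k=O(k^{-1/\gamma})$ already leaves only $O(\varepsilon^{-\gamma})$ iterations with $|CG^k|>\varepsilon$.

**Remark 2.** For comparison, suppose that $\Gamma_k>\varepsilon+L|E_k|$. Then (5) gives $(G(x_k)-v_k)^T(s_j-s_k)>\varepsilon$ for all $j<k$. The proposals of such iterations are thus separated by a multiple of $\varepsilon$, and packing them in $\overline K$ gives $O(\varepsilon^{-n})$. That argument needs no monotonicity, but its exponent is the size of the whole model.

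### 3.3. One inner step per master problem

We now prescribe the master approximation and assume nothing about its accuracy.

#### 3.3.1. Extra assumption for the one-step algorithm

6. $\tilde G^k(x)=(\Phi(d,d_M^{k-1}),c)$, where $\Phi$ is contractive and $d_M^0$ is the first block of an arbitrary point of $\overline K$.

In this subsection, constants may also depend on $\nu$ and $q$.

**Theorem 2.** Under Assumptions 1–6 there is a constant $C$, depending only on $l,\mu,L,\nu,q$, such that

$$\#\{k:\ |CG^k|>\varepsilon\}\le C\varepsilon^{-\gamma}\qquad(\varepsilon>0),$$

$$|d_M^k-d^*|^2+|\tilde G^k(x_M^k)-G(x_M^k)|^2\le Ck^{-1/\gamma}\qquad(k\ge1).$$

**Proof.** Put $g_k=\tilde G^k(x_k)$ and $\Delta_k=|d_k-d_{k-1}|$. By (2),

$$\delta_k\le q^2\nu^2\Delta_k^2. \tag{15}$$

*Part 1: accuracy is retained.* We claim that

$$\psi_k\lesssim\psi_j\qquad(k\ge j\ge1). \tag{16}$$

Fix $j$ and put $\rho_k=|d_k-d_j|$. For $k>j$, inequality (8) reads

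$$(g_k-G(x_j))^T(x_k-x_j)+(P(d_j)-P(d^*))^T(d_k-d_j)+\Lambda_k-\Lambda_j\le0.$$

Since $P(d_j)=\Phi(d_j,d_j)$, (3) gives

$$\Lambda_k+\frac\nu2(\rho_k^2-q^2\rho_{k-1}^2)\le\Lambda_j+L|d_j-d^*|\,\rho_k. \tag{17}$$

Apply (17) at an index maximizing $\rho_k$ over any range $j<k\le k'$. As $\rho_j=0$, we have $\rho_{k-1}\le\rho_k$ at that index, so the maximum satisfies $\rho_k^2\lesssim\psi_j$. This bound therefore holds for every $k>j$. Now (17) gives $\Lambda_k\lesssim\psi_j$, and (16) follows.

Fix $\eta>0$ for which some $\Gamma_k\le2\eta$, and let $k_0$ be the first such index. By Lemma 1(a) and (16), $\psi_k\lesssim\eta$ for all $k\ge k_0$. We shall show that only $\lesssim1$ of these indices have $\delta_k>\tau^2\eta$, with $\tau$ from Lemma 2.

For $k>k_0$, (15) gives $|g_k-G^*|\lesssim\sqrt\eta$. Thus the numbers $M_{jk}=g_j^T(x_j-x_k)$ have the factorization (12) for $j,k>k_0$. Also, (8) and (3) give

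$$M_{kj}\le0\quad(j\le k),\qquad M_{jk}+M_{kj}\ge\frac\nu2\left(|d_j-d_k|^2-q^2|d_{j-1}-d_{k-1}|^2\right). \tag{18}$$

*Part 2: the iterates nearly repeat.* We claim that, for every $\theta\in(0,1)$, any $N(\theta)$ indices $\ge k_0$ include $j<k$ with $|d_j-d_k|\le\theta\sqrt\eta$. Here $N(\theta)$ depends only on $\theta$ and the constants.

Let $T\ge1$ be an integer. For $j,k\ge k_0+T$, put

$$\bar M_{jk}=\sum_{i=0}^{T-1}q^{2i}M_{j-i,k-i}.$$

This is the inner product of the stacked vectors $(q^ia_{j-i})_{i<T}$ and $(q^ib_{k-i})_{i<T}$. Their norms are $\lesssim\sqrt\eta$, uniformly in $T$. For $j<k$, telescoping (18) gives

$$\frac\nu2\left(|d_j-d_k|^2-q^{2T}|d_{j-T}-d_{k-T}|^2\right)\le\bar M_{jk}+\bar M_{kj}\le\bar M_{jk}-\bar M_{kj}.$$

By Lemma A.2, any $N\ge3$ indices $\ge k_0+T$ include a pair with

$$|d_j-d_k|^2\lesssim\eta\left(q^{2T}+\frac1{\ln N-1}\right).$$

Choose $T$ and $N$ large enough, and take $N(\theta)=N+T$.

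*Part 3: a near repetition shortens the step.* Call $k\ge k_0$ *old* if some $i$ with $k_0\le i<k$ satisfies

$$|d_i-d_k|\le\theta\sqrt\eta,\qquad|\Lambda_i-\Lambda_k|\le\theta\eta.$$

Otherwise call $k$ *new*. Divide the range of $\Lambda_k$ into intervals of length $\theta\eta$. Part 2 then shows that there are $\lesssim N(\theta)/\theta$ new indices.

If $k\ge k_0+2$ is old, with $i$ as above, then

$$M_{k-1,k}=M_{k-1,i}+(\Lambda_i-\Lambda_k)+(g_{k-1}-G^*)^T(x_i-x_k)\lesssim\theta\eta,$$

because $M_{k-1,i}\le0$ and the second block of $g_{k-1}-G^*$ is zero. By (18), $\Delta_k^2-q^2\Delta_{k-1}^2\lesssim\theta\eta$.

Let $T'\ge1$ be an integer. If $k>k_0+T'$ and the indices $k-T'+1,\dots,k$ are all old, it follows that

$$\Delta_k^2\lesssim(q^{2T'}+\theta)\eta.$$

The implied constant is independent of $T'$ and $\theta$. By (15), we can fix $T'$ and $\theta$ so that $\delta_k\le\tau^2\eta$ for all such $k$. Each new index excludes at most $T'$ values of $k$. Hence only $\lesssim1$ indices $k\ge k_0$ have $\delta_k>\tau^2\eta$.

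*Part 4: counting.* All but $\lesssim1$ indices with $\eta<\Gamma_k\le2\eta$ belong to $I_\eta$. If there are any such indices, then $\eta\lesssim1$, so Lemma 2 bounds their total number by a constant times $\eta^{-\gamma}$. Summing over $\eta=2^i\varepsilon$ proves the first assertion.

That assertion implies $\min_{j\le k}\Gamma_j\lesssim k^{-1/\gamma}$. Lemma 1(a) and (16) give $\psi_k\lesssim k^{-1/\gamma}$. The bound on the error follows from (15), using $\Delta_1\le L$ when $k=1$. □

**Remark 3.** Choose $\Phi$ by (4), and take $\hat P^k(d)=P(d_M^k)+\mu(d-d_M^k)$. Assumptions 5 and 6 then hold, and each iteration consists of two convex programs with quadratic objectives. Theorem 2 also covers one PIES step in both problems, as in Case C of [3, Section 4.2]. For this, the subproblem step must start from the master solution, and the model and the PIES mapping must satisfy Assumptions 1–6.

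**Remark 4.** The condition $q<1$ cannot be weakened to $q\le1$. Let $J$ be the rotation of $R^2$ by $90^\circ$, and put $P(d)=d+Jd$ and $\Phi(d,\bar d)=d+J\bar d$. Take $\overline K=conv(X^1)=[-1,1]^2$, $h\equiv1$ and $d_M^0=(1,0)$. Then $d_M^k=-Jd_M^{k-1}$, the exact subproblem returns $0$, and $CG^k=-1$ for every $k$.

### 3.4. Other forms of the master problem

The proofs use only that the sets $conv(X^k)$ are nested subsets of $\overline K$ containing the earlier proposals. They therefore allow additional columns and, when $\overline K$ is a product, separate weights for its factors. Bounded artificial variables with big-M costs may be counted among the variables $z$, with the corresponding values of $m$ and $\gamma$.

Theorem 2 also holds if any finite positive number of inner steps is taken in each iteration. Number all inner steps consecutively. Inequality (8) remains valid, so Parts 1–3 apply to this longer sequence, with $k_0$ the last step of the first iteration whose absolute gap is at most $2\eta$. Part 4 then gives the same bounds.

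## 4. Worst-case examples

One construction shows that both exponents are sharp.

**Theorem 3.** Let $l=m\ge2$. Consider either the case in which $z$ is absent and $\gamma=(m-1)/4$, or the case in which $d$ is absent and $\gamma=(m-1)/2$. There are $c_m>0$ and $L$, depending only on $m$, with the following property.

For every $\varepsilon\in(0,1/16]$ there are an instance with $n=2m+2$, affine $G$ and $h$ and a polytope $\overline K$, and a run of $N\ge c_m\varepsilon^{-\gamma}$ iterations with exact subproblems. Assumptions 1–5 hold with $\mu=1$, and $|CG^k|=\varepsilon$ throughout the run. They can be chosen in either of two ways:

(i) the master problems are exact, with a suitable choice among their multipliers;

(ii) the errors $\delta_k$ are below any prescribed positive number, and all master solutions, multipliers and proposals are unique.

When $z$ is absent, also $|x_M^k-x^*|^2=\varepsilon/4$ throughout the run.

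**Proof.** If $z$ is absent, put $\chi=1$, $\beta=2\sqrt\varepsilon$ and $a=\beta/4$. If $d$ is absent, put $\chi=0$, $\beta=\varepsilon$ and $a=1$. In both cases $\beta\le1/2$ and $a\beta=\varepsilon$.

Choose a maximal family of unit vectors $\xi_1,\dots,\xi_N\in R^m$ with mutual distances at least $\sqrt{2\beta}$. The caps of that radius cover the sphere, so $N\ge c_m\varepsilon^{-\gamma}$. Put $y_k=(1+\beta)\xi_k$. Then

$$y_k^T\xi_k=1+\beta,\qquad y_k^T\xi_j\le1-\beta^2<1\quad(j\ne k).$$

Write $x=(u,t,w,u')\in R^m\times R\times R\times R^m$, and let $\mathbf 1$ be the vector of ones. Define

$$G(x)=\chi x+(2\cdot\mathbf 1,\ 1,\ -\beta/4,\ 0),\qquad h(x)=u.$$

Let $0\le\zeta<\sqrt\varepsilon/2$. The initial columns are $(\zeta^2b,0,0,\zeta b)$, where $b$ runs over the coordinate vectors of $R^m$ and their negatives. Let $\overline K$ be the convex hull of these columns and the points

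$$s_j=a(\xi_j,1,0,0)\quad(1\le j\le N),\qquad x^\circ=a(0,0,1,0).$$

Finally, put $\tilde G^k=G+(0,0,0,\zeta y_k)$.

We show by induction that iteration $k$ can return

$$x_M^k=0,\qquad \omega^k=2\cdot\mathbf 1+y_k>0,\qquad x_S^{k+1}=s_k.$$

*The master problem.* At $x=0$, with multiplier $\omega$, the reduced cost vector in (5) is

$$(2\cdot\mathbf 1-\omega,\ 1,\ -\beta/4,\ \zeta y_k).$$

Its product with an initial column is $\zeta^2b^T(\omega^k-\omega)$. For $\omega=\omega^k$, its product with $s_j$, $j<k$, is $a(1-y_k^T\xi_j)>0$. Thus $(0,\omega^k)$ solves the master problem. If $\zeta>0$, the initial columns force $\omega=\omega^k$.

For $\chi=1$, the master solution is unique by strong monotonicity. For $\chi=0$, complementary slackness forces any solution to use only initial columns and to have $u=0$. It is therefore $0$.

*The subproblem.* Put $r=G(s_k)-(\omega^k,0,0,0)=\chi s_k+(-y_k,1,-\beta/4,0)$. Then

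$$r^Ts_k=2\chi a^2-a\beta\le-\varepsilon/2,\qquad r^Tx^\circ=-\varepsilon/4,\qquad r^Ts_j>0\quad(j\ne k).$$

The product of $r$ with an initial column is at least $-2\zeta^2>-\varepsilon/2$. Hence $s_k$ is the unique minimizer of $r^Tx$ on $\overline K$, and it solves (6). There is no other solution, by strong monotonicity if $\chi=1$, and because the mapping is constant if $\chi=0$. Moreover,

$$CG^k=a(1-y_k^T\xi_k)=-\varepsilon.$$

All bounds in Assumptions 1–5 depend only on $m$. Taking $\zeta=0$ gives (i), and taking $\zeta>0$ small gives (ii).

When $\chi=1$, every $x\in K$ satisfies $G(x^\circ)^T(x-x^\circ)=2\cdot\mathbf 1^Tu+t\ge0$. Thus $x^*=x^\circ$, and $|x_M^k-x^*|^2=a^2=\varepsilon/4$. □

An exact master is the case $\Phi(d,\bar d)=P(d)$, $q=0$, of Assumption 6. Part (i) therefore shows that the iteration count in Theorem 2 is sharp as well. Part (ii) shows that no rule for choosing among multipliers can improve the exponents in Theorem 1.

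## 5. Conclusions and future research

Under Assumptions 1–5, the worst-case exponent for approximate DW decomposition is $(m-1)/4$, or $(m-1)/2$ when linear variables may occur in the linking constraints. It is unchanged by the number of variables and by approximation of the subproblem. With a contractive inner method, one step per master problem attains the same worst-case order as an exact solution. The vanishing of the master errors, assumed in [3], is then a consequence.

The constants in our proofs grow exponentially with the conditioning parameters, and the bounds are informative mainly when there are few linking constraints. We have not treated mappings that are only strictly monotone, nonlinear dependence on $z$, or column dropping. It also remains to be determined whether a fixed rule for choosing multipliers improves the exponent in Theorem 2.

## Appendix A

**Lemma A.1.** Let $m\ge2$, $F\ge1$ and $0<\tau<1$. Suppose that finitely many pairs $(y_j,f_j)\in R^m\times R^m$ satisfy

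$$|y_j-y_k|\le1,\qquad|f_j|\le F,\qquad f_j^T(y_k-y_j)\le1\qquad\text{for all }j,k.$$

Then the indices can be divided into at most $C_m\tau^{-m}F^{(m-1)/2}$ classes, within each of which $|f_j^T(y_k-y_j)|\le\tau$. The constant $C_m$ depends only on $m$.

**Proof.** We first form *cells* such that

$$|f_i^T(y_k-y_j)|\le18\quad\text{for all }i,j,k\text{ in one cell}. \tag{A.1}$$

The indices with $|f_j|\le16$ form one cell. Group the others by $\lambda<|f_j|\le2\lambda$, where $\lambda=16,32,\dots$ and $\lambda<F$.

Translate the $y_j$ so that one of them is $0$. Let $Q$ be their convex hull, and $Q_t$ the set of points within distance $t$ of $Q$. Fix a group, and put

$$\rho=\lambda^{-1/2}\le\tfrac14,\qquad u_j=f_j/|f_j|,\qquad p_j=y_j+u_j.$$

We have $u_j^T(y-y_j)\le\rho^2$ for all $y\in Q$. Hence $1-\rho^2\le\operatorname{dist}(p_j,Q)\le1$.

Choose a maximal subset of the $p_j$ with mutual distances greater than $\rho$. The balls of radius $\rho/2$ about these points are disjoint and lie in $Q_{1+\rho}\setminus Q_{1-\rho}$. Since $0\in Q$,

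$$\frac{1-\rho}{1+\rho}\,Q_{1+\rho}\subseteq Q_{1-\rho}.$$

The volume of the shell is thus at most $2m\rho$ times that of a ball of radius $3$. There are consequently at most $2m6^m\rho^{1-m}$ chosen points. Form a cell for each, assigning every $p_j$ to a chosen point within distance $\rho$.

In one cell, $|p_j-p_k|\le2\rho$ and $(y_j-y_k)^T(u_j-u_k)\ge-2\rho^2$. Therefore

$$|y_j-y_k|^2+|u_j-u_k|^2\le8\rho^2.$$

It follows that

$$u_i^T(y_k-y_j)=u_j^T(y_k-y_j)+(u_i-u_j)^T(y_k-y_j)\le9\rho^2.$$

Multiplying by $|f_i|\le2\rho^{-2}$, and exchanging $j$ and $k$, gives (A.1). Summing over $\lambda$, the number of cells is at most $F^{(m-1)/2}$ times a constant depending on $m$.

For each cell, define the norm $\|y\|=\max\{|y|,\max_i|f_i^Ty|\}$, with $i$ ranging over that cell. By (A.1), its points $y_j$ lie in a ball of radius $18$ for this norm. By comparison of volumes, a maximal $\tau/2$-separated subset has at most $(1+72/\tau)^m$ points. The cell can therefore be split into that many classes of diameter at most $\tau$ in this norm. □

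**Lemma A.2.** Let $N\ge3$, and let $a_1,\dots,a_N,b_1,\dots,b_N$ be vectors of norm at most $\rho$ in a Euclidean space of any dimension. Then there are $j<k$ with

$$a_j^Tb_k-a_k^Tb_j\le\frac{\pi\rho^2}{\ln N-1}.$$

**Proof.** Hilbert's inequality [9] states that, for real numbers $\alpha_j,\beta_k$,

$$\Big|\sum_{j\ne k}\frac{\alpha_j\beta_k}{k-j}\Big|\le\pi\Big(\sum_j\alpha_j^2\Big)^{1/2}\Big(\sum_k\beta_k^2\Big)^{1/2}.$$

Apply it in each coordinate and use the Cauchy–Schwarz inequality. This gives

$$\sum_{j<k}\frac{a_j^Tb_k-a_k^Tb_j}{k-j}\le\pi N\rho^2.$$

The weights $1/(k-j)$ sum to $\sum_{i=1}^{N-1}(N-i)/i\ge N(\ln N-1)$. Some numerator is at most the weighted average. □
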